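# Orders of semismoothness of integral functions in any dimension and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order of semismoothness of $F(x)=\int[g(x,s)]_+d\mu(s)$, $x\in\mathbb R^n$. For integrals over an interval, Qi, Shapiro and Ling obtained the order $1/m$ at a root of order $m$. Under a Hölder condition of order $p\in(0,1]$ on $\nabla_xg$, we give a necessary and sufficient condition for $p$-order semismoothness. We then extend their theorem to compact domains in $\mathbb R^d$ with bounded densities, measuring a root by an algebraic index. In this setting, if $g$ is smooth and almost any polynomial in $s$ of degree at most $n+d$ is added to it, then $F$ is semismooth of order $\min\{1,d/(m+4)\}$ at every point. Here $m$ is the largest integer with $\binom{m+d-1}{d}\le n+d$, and no order above $d/m$ can be guaranteed. The perturbed function is strongly semismooth everywhere if $d\ge2$ and $n<\binom{2d-3}{d-1}$, a bound which is optimal within a factor of 8.

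**Keywords:** Semismoothness – Integral function – Sublevel set – Genericity – Newton's method

## 1. Introduction

Let $X\subset\mathbb R^n$ be open, let $\mu$ be a finite measure on a space $\Omega$, and consider
$$F(x):=\int_\Omega[g(x,s)]_+\,d\mu(s),\qquad x\in X,\tag{1.1}$$
where $[a]_+:=\max\{a,0\}$. Such functions occur in the optimality conditions of interpolation problems with a sign constraint, and they serve to aggregate infinitely many inequality constraints. Their order of semismoothness governs the speed of the generalized Newton method: at a regular solution, order $p$ gives convergence of order $1+p$ [11].

When $\Omega$ is an interval, semismoothness and strong semismoothness were established for convex interpolation by Dontchev, Qi and Qi [6],[7]. Qi and Yin [12] treated integrands affine in $s$, and Wang, Yin and Qi [15] treated option prices. The closest result to ours is that of Qi, Shapiro and Ling [10, Theorem 3]. It says that $F$ is $\frac1m$-order semismooth at $\bar x$ if $g$ is $C^m$, $\nabla_xg$ is Hölder continuous of order $1/m$ in $x$, the density of $\mu$ is bounded, and $g(\bar x,\cdot)$ has a single root, of order $m$. It rests on a sufficient condition on the measure of the set where $g$ changes sign [10, Theorem 2]. Ulbrich [14] used a related growth condition for superposition operators. Bolte, Daniilidis and Lewis [3] obtained an unspecified positive order for locally Lipschitz subanalytic maps.

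We improve the theorem of [10] in three ways.

1. We replace the sufficient condition by a necessary and sufficient one (Theorem 1). On an interval it gives the exact order when the data vanish like powers (Theorem 5).
2. We extend the theorem to compact $\Omega\subset\mathbb R^d$ with bounded density and to roots of finite index (Theorem 2). The order of a root alone cannot give more than $1/m$, as $g=s_1^m-x$ shows. Our bound equals $1/m$ for $d=1$ and is nearly optimal, as a function of the index, for every $d$.
3. For smooth $g$, we show that almost every polynomial perturbation makes all indices at most $n$, so that no assumption on the roots remains (Theorem 3). If $m$ is the largest root order that survives perturbation, the best generic order lies between $\min\{1,d/(m+4)\}$ and $\min\{1,d/m\}$ (Theorem 4).

For $d\ge2$ we do not close the gap between $m$ and $m+4$. The constants in all estimates may depend on the point $\bar x$.

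The second and third results are estimates of sublevel sets, and they have precedents in singularity theory. Arnold posed the problem of the worst exponent of oscillatory integrals in generic families. See [1, Chapter 6] for few parameters, for two variables, and for Varchenko's computation of individual exponents from Newton polyhedra. De Fernex, Ein and Mustață [5] bounded the log canonical threshold of an ideal in terms of its colength. We borrow their idea of passing to leading monomials.

Cluckers, Kollár and Mustață [4, Corollary 1.6] proved that a complex singularity with Milnor number $\mu_0$ has minimal exponent at least $d/(2\mu_0^{1/d})$. For $s_1^m+\dots+s_d^m$ with $m>d$ this is $d/(2m-2)$, whereas our sublevel exponent is at least $d/(m+2)$ and the true one is $d/m$. Our estimate needs only finite smoothness, and its invariant can be bounded by the number of parameters.

Section 2 contains the characterization. Sections 3 and 4 treat degenerate roots and generic integrands, Section 5 returns to intervals, and Section 6 gives applications.

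## 2. A characterization of $p$-order semismoothness

Throughout, $g(x,\cdot)$ is integrable and $g(\cdot,s)$ is continuously differentiable with gradient $G_s(x)$. Fix $\bar x\in X$ and $p\in(0,1]$, and put $f(s):=g(\bar x,s)$ and $b(s):=G_s(\bar x)$. We assume the following.

**(A1)** The function $\|b\|$ is integrable, and there is an integrable $\eta$ such that $\|G_s(x)-b(s)\|\le\eta(s)\|x-\bar x\|^p$ for all $s$ and all $x$ in an open ball centered at $\bar x$.

By dominated convergence, $F$ is Lipschitz and directionally differentiable on this ball, and $F'(x,h)$ may be computed under the integral sign. As in [10], $F$ is *$p$-order semismooth* at $\bar x$ if
$$F'(\bar x+h,h)-F'(\bar x,h)=O(\|h\|^{1+p}),$$
and *strongly semismooth* if this holds with $p=1$. Define
$$\Lambda(t):=\int_{\{0<|f|\le t\|b\|\}}\|b\|\,d\mu .$$

**Theorem 1.** *Under* (A1), *$F$ is $p$-order semismooth at $\bar x$ if and only if $\Lambda(t)=O(t^p)$ as $t\downarrow0$.*

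*Proof.* Fix $s$ and a small $h$, and put $\beta:=b^Th$ and $\varepsilon:=\eta\|h\|^{1+p}$. By (A1), both $g(\bar x+h,s)-f$ and $G_s(\bar x+h)^Th$ differ from $\beta$ by at most $\varepsilon$. Let $\Delta$ be the directional derivative of $[g(\cdot,s)]_+$ in direction $h$ at $\bar x+h$, minus that at $\bar x$. For $\tau>0$ put
$$k_\tau:=|\beta|\,\mathbf 1\{f\beta<0,\ |f|\le\tau|\beta|\}.$$
We claim that
$$k_{1/2}-7\varepsilon\le\Delta\le k_{3/2}+7\varepsilon.\tag{2.1}$$

If $|\beta|\le2\varepsilon$, then $|\Delta|\le5\varepsilon$ and $0\le k_\tau\le2\varepsilon$, so (2.1) holds. Otherwise $g(\bar x+h,s)=f+\tau\beta$ with $\tau\in(\frac12,\frac32)$, and $G_s(\bar x+h)^Th$ has the sign of $\beta$. Up to an error of at most $\varepsilon$, the number $\Delta$ then equals
$$\beta\big(\mathbf 1\{f+\tau\beta\ge0\}-\mathbf 1\{f\ge0\}\big)$$
if $\beta>0$, and the same expression with strict inequalities if $\beta<0$. In both cases the expression is $k_\tau$, which proves (2.1).

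Let $K_\tau(h):=\int k_\tau\,d\mu$. Since $0\le K_{1/2}(h)\le K_{3/2}(h)\le\|h\|\Lambda(\frac32\|h\|)$, integration of (2.1) proves sufficiency.

Conversely, $p$-order semismoothness and (2.1) give $K_{1/2}(h)=O(\|h\|^{1+p})$. If $0<|f(s)|\le t\|b(s)\|/(2\sqrt n)$, then one of the vectors $h=\pm te_i$ satisfies $f\beta<0$ and $|\beta|\ge t\|b\|/\sqrt n$ at $s$. Hence
$$\frac t{\sqrt n}\,\Lambda\Big(\frac t{2\sqrt n}\Big)\le\sum_{i=1}^n\big(K_{1/2}(te_i)+K_{1/2}(-te_i)\big)=O(t^{1+p}).\qquad\square$$

## 3. Semismoothness properties at degenerate roots

We now add the following assumption. Lebesgue measure is denoted by $\lambda$.

**(A2)** The set $\Omega\subset\mathbb R^d$ is compact, $\mu$ has a bounded density, $b$ is bounded, and $f$ is defined and continuous on a neighborhood of $\Omega$.

A root $\bar s$ of $f$ has *order* $m$ if $f$ is $C^m$ near $\bar s$, its derivatives of order less than $m$ vanish at $\bar s$, and some derivative of order $m$ does not. Consider the ideal
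$$I(f,\bar s):=\{\varphi\in\mathbb R[s]:\ |\varphi|\le C\|\nabla f\|\text{ near }\bar s\text{ for some }C\}.$$
We call $\nu(f,\bar s):=\dim\mathbb R[s]/I(f,\bar s)$ the *index* of the root. It is invariant under affine changes of variables, and it is zero at a simple root. For $d=1$, a root of order $m$ has index $m-1$. For $C^\infty$ functions the index is at most the Milnor number, because $I(f,\bar s)$ contains all polynomials in the local Jacobian ideal.

For integers $k\ge d$ put $N_1(k):=k-1$ and
$$N_d(k):=\max\left\{\frac{k-d}{d}\binom{k+d-1}{d-1},\ \binom{k+d-3}{d-1}-1\right\},\qquad d\ge2.\tag{3.1}$$
We shall show that index at most $N_d(k)$ gives order $d/k$.

Let $\mathbb N=\{0,1,\dots\}$ and $|j|:=\sum_i j_i$. Order the monomials lexicographically, comparing the exponents of $s_d$ first, then those of $s_{d-1}$, and so on. A polynomial is *$\alpha$-monic* if its largest monomial is $s^\alpha$ and has coefficient one. Lines parallel to the $s_d$-axis are called *vertical*.

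**Lemma 1.** *For every Borel set $E\subset[-\frac12,\frac12]^d$ there is a set $J(E)\subset\mathbb N^d$ such that:*

(i) *$\lambda(E)\le\sum_{j\in J(E)}2^{-|j|}$;*

(ii) *if $j\in J(E)$ and $\varphi$ is $\alpha$-monic, then $\{s\in E:|\varphi(s)|\ge c_\alpha2^{-\alpha\cdot j}\}$ meets some vertical line in a set of length at least $2^{-j_d-2}$. Here $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* Let $d=1$ and $\ell:=\lambda(E)$. Take $J(E)=\emptyset$ if $\ell=0$, and $J(E)=\{j\}$ if $2^{-j-1}<\ell\le2^{-j}$. Assertion (ii) is trivial for $\alpha=0$. For $\alpha\ge1$, remove from $E$ the intervals of radius $\ell/(4\alpha)$ about the real parts of the roots of $\varphi$. The remaining set has length at least $\ell/2$, and on it $|\varphi|\ge(8\alpha)^{-\alpha}2^{-\alpha j}$.

For $d>1$, let $E^i$ be the Borel set of those $u\in\mathbb R^{d-1}$ whose vertical section of $E$ has length in $(2^{-i-1},2^{-i}]$. Put
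$$J(E):=\{(j',i):i\in\mathbb N,\ j'\in J(E^i)\}.$$
Then (i) follows from Fubini's theorem and induction. Write $\alpha=(\alpha',\alpha_d)$. The polynomial $\varphi$ has degree $\alpha_d$ in $s_d$, and its leading coefficient $\psi(u)$ is $\alpha'$-monic. By induction, $|\psi(u)|\ge c_{\alpha'}2^{-\alpha'\cdot j'}$ for some $u\in E^i$. Now apply the case $d=1$ to $\varphi(u,\cdot)/\psi(u)$ on the section over $u$. $\square$

**Lemma 2.** *Let $k\ge d$, and let $A\subset\mathbb N^d$ omit at most $N_d(k)$ points of $\mathbb N^d$. There are a finite set $A_0\subset A$ and a constant $C$ such that, for all integers $L$,*
$$\sum_{j\in J_L}2^{-|j|}\le C\,2^{-Ld/k},\qquad J_L:=\{j\in\mathbb N^d:(\alpha+e_d)\cdot j\ge L\ \text{ for all }\alpha\in A_0\}.$$

*Proof.* Let $\nu$ be the number of omitted points. For $1\le i\le r\le d$ and $K\ge1$, consider the points $\beta\in\mathbb N^d$ with $|\beta|\le K$, $\beta_i=0$ and $\beta_l=0$ for $l>r$. Their number is $M=\binom{K+r-1}{r-1}$. Each of the $r-1$ free coordinates has mean $K/r$, since these coordinates and $K-|\beta|$ play symmetric roles.

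Replace each $\beta$ by the first point of $A$ in the sequence $\beta,\beta+e_i,\beta+2e_i,\dots$. These sequences are disjoint, so at most $\nu$ steps are taken in all. We obtain a set $A(r,i,K)\subset A$ of $M$ points whose barycenter $\gamma$ satisfies
$$\gamma_i\le\nu/M,\qquad\gamma_l=K/r\quad(l\le r,\ l\ne i),\qquad\gamma_l=0\quad(l>r).\tag{3.2}$$

*Case (i): $\nu\le\frac{k-d}d\binom{k+d-1}{d-1}$.* This covers $d=1$. Take $A_0:=A(d,d,k)$. By (3.2), every coordinate of $\gamma+e_d$ is at most $k/d$. For $j\in J_L$ define $y\in\mathbb N^{A_0}$ by $y_\alpha:=(\alpha+e_d)\cdot j-L$. Averaging over $\alpha$ gives
$$\tfrac kd|j|\ge L+|y|/M.$$
The map $j\mapsto y$ is injective, because the vectors $\alpha+e_d$ arising from $\beta=0,e_1,\dots,e_{d-1}$ span $\mathbb R^d$. The sum is therefore at most $2^{-Ld/k}\sum_y2^{-d|y|/(kM)}$, and the last series converges.

*Case (ii): $d\ge2$ and $\nu<\binom{k+d-3}{d-1}$.* Let $K:=k-1$, and let $A_0$ be the union of the sets $A(r,i,K)$ with $r\in\{d-1,d\}$ and $1\le i\le r$. For both values of $r$ we have
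$$\nu<\binom{K+r-1}{r}=\frac{MK}{r}.$$
Averaging (3.2) over $i$, we find a point $\gamma^r$ in the convex hull of $A_0$ whose first $r$ coordinates are less than $K/r$ and whose other coordinates vanish. Form the convex combination
$$\gamma:=\frac{d-1}{K}\gamma^{d-1}+\frac{k-d}{K}\gamma^d.$$
Then $\gamma_d+1\le k/d$, and there is $\theta<1$ with $\gamma_l\le\theta k/d$ for all $l<d$. So every $j=(j',j_d)\in J_L$ satisfies $\theta|j'|+j_d\ge Ld/k$. Summing first over $j_d$ gives the bound $2^{1-Ld/k}\sum_{j'}2^{-(1-\theta)|j'|}$, and this series converges. $\square$

**Proposition 1.** *Let $k\ge d$, and let $\bar s$ be a root of $f$ of finite order and of index at most $N_d(k)$. Then $\bar s$ has a neighborhood $Q$ such that*
$$\lambda\{s\in Q:|f(s)|\le t\}=O(t^{d/k}).$$

*Proof.* Let $m$ be the order of the root. Choose a basis of vectors at which the Taylor form of degree $m$ does not vanish. We may then assume that $\bar s=0$ and $\partial_i^mf(0)\ne0$ for all $i$. At each point some $i$ satisfies $\|\nabla f\|\le\sqrt d\,|\partial_if|$. Since the coordinates may be permuted, it suffices to estimate the measure of
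$$E:=\{s\in Q:\ |f|\le t,\ \|\nabla f\|\le\sqrt d\,|\partial_df|\}$$
for a sufficiently small cube $Q\subset[-\frac12,\frac12]^d$ centered at $0$.

Let $A$ be the set of $\alpha$ for which $I(f,0)$ contains an $\alpha$-monic polynomial $\varphi_\alpha$. The monomials with exponents outside $A$ are linearly independent modulo $I(f,0)$, so there are at most $N_d(k)$ of them. Take $A_0$ from Lemma 2. Choose $Q$, independently of $t$, so that $\partial_d^mf\ne0$ and $|\varphi_\alpha|\le C\|\nabla f\|$ on $Q$ for all $\alpha\in A_0$.

Let $\ell$ be a vertical line. By Rolle's theorem, $Q\cap\ell$ splits into at most $m$ intervals on which $f$ is monotone. Therefore
$$\int_{E\cap\ell}|\varphi_\alpha|\,ds_d\le C\sqrt d\int_{E\cap\ell}|\partial_df|\,ds_d\le2mC\sqrt d\;t,\qquad\alpha\in A_0.$$
Comparison with Lemma 1(ii) gives $2^{-(\alpha+e_d)\cdot j}\le C_1t$ for all $j\in J(E)$ and $\alpha\in A_0$, with $C_1$ independent of $t$. Thus $J(E)\subset J_L$ for $L:=\lceil-\log_2(C_1t)\rceil$. Lemma 1(i) and Lemma 2 finish the proof. $\square$

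**Theorem 2.** *Let $k\ge d$ be an integer. Suppose that* (A1) *holds with $p=d/k$, that* (A2) *holds, and that every root of $g(\bar x,\cdot)$ in $\Omega$ has finite order and index at most $N_d(k)$. Then $F$ is $\frac dk$-order semismooth at $\bar x$.*

*Proof.* Finitely many neighborhoods from Proposition 1 cover the roots in $\Omega$, and $|f|$ is bounded away from zero on the rest of $\Omega$. Hence $\mu\{|f|\le t\}=O(t^{d/k})$. If $\|b\|\le K$, then $\Lambda(t)\le K\mu\{|f|\le Kt\}$, so Theorem 1 applies. $\square$

For $d=1$ and $k=m$ we recover [10, Theorem 3]. For $k=d\ge2$ we obtain strong semismoothness when all indices are less than $\binom{2d-3}{d-1}$. The next result shows how little is lost in (3.1).

**Corollary 1.** *Let $m\ge2$ and $p=\min\{1,d/(m+2)\}$. Suppose that* (A1) *and* (A2) *hold and that every root in $\Omega$ has finite order and index at most $\binom{m+d-2}{d}$. Then $F$ is $p$-order semismooth at $\bar x$. The statement is false for every $p\in(d/m,1]$.*

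*Proof.* Let $k:=\max\{d,m+2\}\ge4$, $T:=\binom{k+d-4}{d}$ and $z:=d/k$. For the first assertion it suffices to show that $N_d(k)\ge T$. We have
$$\frac{k-d}{dT}\binom{k+d-1}{d-1}=\frac{k-d}{k}\prod_{i=1}^3\frac{k+d-i}{k-i}\ge(1-z)(1+z)^3=1+2z-2z^3-z^4,$$
which is at least 1 if $z\le\frac23$. If $z>\frac23$, then $d\ge3$ and
$$\frac1T\binom{k+d-3}{d-1}=\frac{d(k+d-3)}{(k-2)(k-3)}>z(1+z)>1.$$

For the second assertion take $g(x,s)=s_1^m+\dots+s_d^m-x$, $\bar x=0$ and Lebesgue measure on $[-1,1]^d$. All roots other than $0$ are simple. Since $\|\nabla f\|$ is comparable to $\|s\|^{m-1}$, the index at $0$ is the number of monomials of degree at most $m-2$, namely $\binom{m+d-2}d$. The zero set of $f$ is null and $|f|\le\|s\|^m$, so $\Lambda(t)\ge ct^{d/m}$ for small $t$. Now apply Theorem 1. $\square$

*Remark.* The index bound for strong semismoothness is asymptotically exact along odd dimensions $d=2r+1\ge3$. Write $s=(s',s_d)$ and take $g=f-x$ on $[-1,1]^d$, where $f=s_d(s_d^2+\|s'\|^{2r})$. Since $\partial_df\ge s_d^2+\|s'\|^{2r}$, only the root $0$ is not simple. Its ideal contains $s_d^2$, the monomials of degree $2r$ in $s'$, and $s_d$ times those of degree $r$. Hence its index is at most
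$$\binom{2d-3}{d-1}+\binom{3r-1}{2r}=(1+o(1))\binom{2d-3}{d-1}.$$
However, $|f|\le t$ whenever $t\le\|s'\|^{3r}\le1$ and $|s_d|\le\frac12t\|s'\|^{1-d}$. So $\Lambda(t)\ge ct\log(1/t)$, and $F$ is not strongly semismooth at $0$.

## 4. Semismoothness properties of generic integral functions

We now show that, generically, no index exceeds the number of parameters. Let $D:=n+d$, and let $\mathcal P$ be the space of polynomials in $s$ of degree at most $D$. We write $I(P)$ and $\nu(P)$ for $I(P,0)$ and $\nu(P,0)$.

We use the following facts from [2],[8].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic family of finite sets has bounded cardinality.
- A semialgebraic function of one variable is $C^1$ outside a finite set.
- A semialgebraic set is a finite union of submanifolds, each the image of an open cube under an analytic semialgebraic diffeomorphism. If its interior is empty, it is nowhere dense.

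We also use the Łojasiewicz inequality [9]: near a zero of a real analytic function $H$, one has $|H|^\theta\le C\|\nabla H\|$ for some $\theta\in(0,1)$ and $C>0$.

**Lemma 3.** *Let $P\in\mathcal P$, and suppose that $I(P)\cap\mathcal P$ has codimension at most $c$ in $\mathcal P$, where $c\le D$. Then $\|s\|^c\le C\|\nabla P(s)\|$ near $0$, and $\nu(P)\le c$.*

*Proof.* For each $i$, a nontrivial combination of $1,s_i,\dots,s_i^c$ lies in $I(P)$. Near $0$ its modulus is at least a positive multiple of $|s_i|^c$, which proves the inequality. Thus $I(P)$ contains all monomials of degree at least $c$, and $\mathbb R[s]=\mathcal P+I(P)$. $\square$

The next lemma is a real form of the generic validity of Thom's $a_f$ condition; compare Teissier [13]. We include a proof.

**Lemma 4.** *Let $a\mapsto P_a\in\mathcal P$ be analytic and semialgebraic on an open interval $T$, with $P_a(0)=0$. Then $\partial_aP_a\in I(P_a)$ for some $a\in T$.*

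*Proof.* Suppose not, and put $H(a,s):=P_a(s)$. After passing to a relatively compact subinterval, we have $|H|^\theta\le C\|\nabla H\|$ for $a\in T$ and $\|s\|<\rho_0$. By our supposition there is a semialgebraic map $\sigma$ on $T\times(0,\rho_0)$ such that
$$\|\sigma(a,\rho)\|<\rho,\qquad|\partial_aH|>2\|\nabla_sH\|\ \text{ at }(a,\sigma(a,\rho)).$$
Let $u(a,\rho):=H(a,\sigma(a,\rho))$. There is $N$ such that, for each $\rho$, removing finitely many points from $T$ leaves at most $N$ intervals on which $\sigma$ is $C^1$ in $a$ and each of $u$, $\partial_au$, $\partial_a\sigma_i$ has constant sign, possibly zero. On these intervals $v:=|u|^{1-\theta}$ is $C^1$ and monotone.

At a point where $\|\partial_a\sigma\|<1$, the chain rule gives $|\partial_au|\ge\frac12|\partial_aH|\ge\frac13\|\nabla H\|>0$. Hence $u\ne0$ there and $|\partial_av|\ge1/C'$, where $C':=3C/(1-\theta)$. Consequently
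$$\sum_i|\partial_a\sigma_i|+C'|\partial_av|\ge1$$
on all the intervals. Integration gives $\lambda(T)\le N\big(2d\rho+C'\sup_av\big)$. Since $u=O(\rho)$ uniformly in $a$, the right side tends to zero with $\rho$, a contradiction. $\square$

**Proposition 2.** *The set $\Sigma:=\{P\in\mathcal P:P(0)=0,\ \nu(P)>n\}$ is semialgebraic and has codimension greater than $n+d$ in $\mathcal P$.*

*Proof.* By Lemma 3, $\nu(P)\le n$ if and only if $I(P)\cap\mathcal P$ has codimension at most $n$ in $\mathcal P$. This is a first-order condition, so $\Sigma$ is semialgebraic.

Suppose that $\Sigma$ has codimension at most $D$. It then contains a submanifold $S$ of codimension at most $D$, with an analytic semialgebraic parametrization $a\mapsto P_a$ by an open cube. By Lemma 4, the semialgebraic set $\{a:\partial_{a_i}P_a\notin I(P_a)\}$ contains no segment parallel to the $i$-th axis. It is therefore nowhere dense. After shrinking $S$, the tangent space $T_PS$ lies in $I(P)$ for all $P\in S$, and hence
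$$W(P):=T_PS+\operatorname{span}\{\partial_1P,\dots,\partial_dP\}\subset I(P).$$
Shrinking $S$ again, we may assume that $\dim W(P)$ is constant.

For $P\in S$, the origin is a critical point because $\nu(P)>0$, and it is isolated by Lemma 3. Consider the map $\Psi(P,z):=P(\cdot-z)$ from $S\times\mathbb R^d$ to $\mathcal P$. The range of its derivative at $(P,z)$ is $\{\varphi(\cdot-z):\varphi\in W(P)\}$, so its rank is constant.

If $\Psi(P',z)=P$, then $z$ is a critical point of $P$. For small $z$ this forces $z=0$ and $P'=P$. Thus $(P,0)$ is isolated in its fiber, and the constant rank theorem yields $\dim W(P)=\dim S+d$. So $W(P)$ has codimension at most $n$. Lemma 3 gives $\nu(P)\le n$, contrary to $P\in\Sigma$. $\square$

Let $m(n,d)$ be the largest integer $m$ with $\binom{m+d-1}{d}\le n+d$. Then $m(n,d)\ge2$, $m(n,1)=n+1$, and $m(n,d)\sim(d!\,n)^{1/d}$ as $n\to\infty$ for fixed $d$.

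**Theorem 3.** *Let $\mu$ have a bounded density on a compact set $\Omega\subset\mathbb R^d$. Let $g\in C^\infty(X\times U)$, where $U\supset\Omega$ is open, and put $m:=m(n,d)$. For Lebesgue almost every $q\in\mathcal P$, the following statements about*
$$F_q(x):=\int_\Omega[g(x,s)+q(s)]_+\,d\mu(s)$$
*hold at every $x\in X$.*

(i) *Every root of $g(x,\cdot)+q$ has finite order and index at most $n$.*

(ii) *$F_q$ is $\frac dk$-order semismooth for every integer $k\ge d$ with $n\le N_d(k)$.*

(iii) *$F_q$ is semismooth of order $\min\{1,d/(m+4)\}$.*

(iv) *$F_q$ is strongly semismooth if $d\ge2$ and $n<\binom{2d-3}{d-1}$.*

*Proof.* Let $T_{x,z}\in\mathcal P$ be the Taylor polynomial of degree $D$ of $g(x,z+\cdot)$ at $0$. Call $q$ exceptional if $T_{x,z}+q(z+\cdot)\in\Sigma$ for some $(x,z)\in X\times U$. The exceptional polynomials form the image of $X\times U\times\Sigma$ under the smooth map
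$$(x,z,P)\mapsto(P-T_{x,z})(\cdot-z).$$
By Proposition 2, the domain is a finite union of manifolds of dimension less than $\dim\mathcal P$. The image therefore has measure zero.

Let $q$ be nonexceptional and let $z$ be a root of $g(x,\cdot)+q$. Put $f(s):=g(x,z+s)+q(z+s)$, and let $P$ be its Taylor polynomial of degree $D$. Then $\nu(P)\le n$, so $\|s\|^n\le C\|\nabla P\|$ near $0$ by Lemma 3. In particular $P\ne0$, and the root has finite order. Since $\nabla f-\nabla P=O(\|s\|^D)$ and $D>n$, the two gradients have comparable norms near $0$. Hence $I(f,0)=I(P)$, which proves (i).

Assumptions (A1) and (A2) hold at every point for every $p\le1$. So (ii) follows from Theorem 2, and (iv) is its case $k=d$. Finally, $n<\binom{m+d}{d}$ by the maximality of $m$, and Corollary 1 with $m+2$ in place of $m$ gives (iii). $\square$

**Theorem 4.** *Let $X=\mathbb R^n$, let $\mu$ be Lebesgue measure on $[-1,1]^d$, and put $m:=m(n,d)$. There is a polynomial $g_0$ with the following property. For every smooth $g$ sufficiently close to $g_0$ in $C^m([-1,1]^{n+d})$, there is a point at which $F$ is not $p$-order semismooth for any $p\in(d/m,1]$.*

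*Proof.* Let $A$ consist of the $\alpha\in\mathbb N^d$ with $|\alpha|<m$, other than $(m-1)e_1,\dots,(m-1)e_d$. It has at most $n$ elements, so we may label some coordinates of $x$ by $A$. Put
$$g_0(x,s):=s_1^m+\dots+s_d^m+\sum_{\alpha\in A}x_\alpha s^\alpha,$$
and fix the unlabelled coordinates at zero. The map $(x,s)\mapsto(\partial_s^\alpha g_0(x,s))_{|\alpha|<m}$ vanishes at the origin. Its derivative there is invertible, since $x_\alpha$ moves only the component $\alpha$ and $s_i$ moves only the component $(m-1)e_i$. For $g$ close to $g_0$, the corresponding map therefore has a zero $(\bar x,\bar s)$ near the origin. Thus $|g(\bar x,s)|\le C\|s-\bar s\|^m$ on $\Omega$.

Since $0\in A$ and $\partial_{s_1}^mg_0=m!$, we may also assume that $\|G_s(\bar x)\|\ge\frac12$ and $\partial_{s_1}^mg(\bar x,s)\ne0$ on $\Omega$. The zero set of $g(\bar x,\cdot)$ is then null, by the theorems of Rolle and Fubini. Hence $\Lambda(t)\ge ct^{d/m}$ for small $t$, and Theorem 1 applies. $\square$

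*Remark.* For fixed $d$, Theorems 3 and 4 show that the best generic order is asymptotic to $d/(d!\,n)^{1/d}$ as $n\to\infty$. If $n\ge\binom{2d}{d}-d$, then $m>d$, and strong semismoothness fails on an open set of integrands. Since $\binom{2d}d<8\binom{2d-3}{d-1}$, the bound in Theorem 3(iv) is optimal within a factor of 8.

## 5. The one dimensional case

Let $\Omega$ be a compact interval and $d\mu=w(s)\,ds$. Here Theorem 1 determines the order exactly. We write $\asymp$ for two-sided bounds with positive constants.

**Theorem 5.** *Suppose that* (A1) *holds, $b$ is bounded, and $f$ is continuous with finitely many roots $s_i$. Suppose that for $s\in\Omega\setminus\{s_i\}$ near $s_i$,*
$$|f(s)|\asymp|s-s_i|^{m_i},\qquad\|b(s)\|\asymp|s-s_i|^{k_i},\qquad w(s)\asymp|s-s_i|^{l_i},$$
*where $m_i>0$, $k_i\ge0$ and $l_i>-1$. Then $F$ is $p$-order semismooth at $\bar x$ if and only if*
$$p\le\frac{1+k_i+l_i}{m_i-k_i}\quad\text{for every $i$ with }k_i<m_i.$$

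*Proof.* For small $t$, the set $\{0<|f|\le t\|b\|\}$ lies in small neighborhoods of the roots with $k_i<m_i$. Near such a root, it contains and is contained in punctured relative neighborhoods of $s_i$ with radii $\asymp t^{1/(m_i-k_i)}$. Integration of $\|b\|w$ gives
$$\Lambda(t)\asymp\sum_{i:\,k_i<m_i}t^{(1+k_i+l_i)/(m_i-k_i)},$$
and Theorem 1 applies. $\square$

*Remark.* For smooth data, the exponent $1/m$ of [10] is thus exact when neither $b$ nor $w$ vanishes at the root. For $m\ge2$ it improves strictly as soon as one of them vanishes. For $g=s^3-xs$ and $w=1$ on $[-1,1]$, Theorems 2 and 3 of [10] give the orders $\frac12$ and $\frac13$ at $x=0$, whereas $F$ is strongly semismooth there.

## 6. Applications

### 6.1. Nonnegative densities and option prices

Given a prior $u_0$, data $y\in\mathbb R^n$ and nonnegative functions $B=(B_1,\dots,B_n)^T$ on $\Omega\subset\mathbb R^d$, consider minimizing $\|u-u_0\|_{L^2}$ subject to $u\ge0$ and $\int_\Omega uB\,ds=y$. For $d=1$ this covers convex interpolation [6] and option price interpolation [15]. The minimizer is $[x^TB+u_0]_+$ whenever $x$ solves
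$$\Phi(x):=\int_\Omega[x^TB+u_0]_+B\,ds=y.\tag{6.1}$$
Newton's method for (6.1) is
$$x^+=x-M(x)^{-1}(\Phi(x)-y),\qquad M(x):=\int_{\{x^TB+u_0>0\}}BB^T\,ds.$$

Assume that $\Omega$ is a finite union of compact cells with null overlaps. Assume also that on each cell $B$ and $u_0$ are restrictions of $C^\infty$ functions, and that at most $r$ components of $B$ are not identically zero there.

**Theorem 6.** *Under these assumptions, let $k\ge d$ be an integer with $1\le r\le N_d(k)$. For almost every polynomial $q$ of degree at most $r+d$, the following holds after $u_0$ is replaced by $u_0+q$. For every $y$ and every solution $x^*$ of* (6.1) *with $M(x^*)$ nonsingular, Newton's method converges locally to $x^*$ with Q-order at least $1+d/k$.*

*Proof.* Each component of $\Phi$ is a finite sum of functions of the form (1.1), each with a bounded density and depending on at most $r$ variables. Apply Theorem 3 with $n=r$ on each cell. By Proposition 1, the zero sets of $x^TB+u_0+q$ are null. So $\Phi$ is $C^1$ with Jacobian $M$, by dominated convergence. Theorem 3(ii) now gives
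$$(M(x^*+h)-M(x^*))h=O(\|h\|^{1+d/k}).$$
Using this also for $\tau h$ and integrating over $\tau\in(0,1)$, we obtain
$$\Phi(x^*+h)-\Phi(x^*)-M(x^*+h)h=O(\|h\|^{1+d/k}).$$
The assertion follows because $M^{-1}$ is bounded near $x^*$. $\square$

For linear splines on simplices we have $r=d+1$. Theorem 6 then gives the orders $\frac43$, $\frac32$ and $\frac74$ for $d=1,2,3$, and quadratic convergence for $d\ge4$. The first value agrees with the order found in [10] for the unperturbed log-normal prior. For multilinear splines on boxes we have $r=2^d$, and the theorem gives quadratic convergence for $d\ge5$.

### 6.2. Semi-infinite programming

A smooth constraint $g(x,s)\le0$, $s\in\Omega$, with $\Omega$ a box in $\mathbb R^d$, is equivalent to $\int_\Omega[g(x,s)]_+ds\le0$; see [10, Section 6.3] for $d=1$. Theorem 3 applies to this aggregate after almost every perturbation $q\in\mathcal P$, however small. For $d=10$, for instance, the perturbed aggregate is strongly semismooth everywhere whenever $n<24310$.
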